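# COMPARISON FOR COUPLED COPIES CHARACTERIZES THE STOCHASTIC RICCATI EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati equation of indefinite stochastic linear quadratic (LQ) control preserves the order of terminal weights. It does so for any number of copies of the system coupled through the terminal cost. This paper proves the converse. We consider an autonomous differential equation for symmetric matrices with spectrum in an open interval about zero, whose right-hand side is continuous and is defined consistently for every number of copies. If order is preserved backward in time for every number of copies, then the equation is a stochastic Riccati equation with an invertible, possibly indefinite, effective control weight. Countably many Brownian motions and controls are allowed, and finitely many suffice for a rational equation. The underlying problem is locally a zero-sum game, and it can be taken to be a minimization exactly when the right-hand side is concave. We obtain corresponding characterizations for continuous, monotone, time-consistent value maps and for backward stochastic matrix equations with $C^3$ generators.

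**Key words.** stochastic LQ control, indefinite costs, Riccati equation, converse comparison theorem, matrix monotonicity, backward stochastic differential equation

**AMS subject classifications.** 93E20, 49N10, 34C12, 47A63

## 1. Introduction.

A time-invariant stochastic LQ problem on $[s,T]$ is specified by

$$
\begin{aligned}
&J=E\Big\{\int_s^T[x'Qx+u'Ru]\,dt+x(T)'Hx(T)\Big\},\\
&dx=(Ax+Bu)\,dt+\sum_j(C_jx+D_ju)\,dW_j,\qquad x(s)=y\in\mathbf R^n,
\end{aligned}\tag{1.1}
$$

where the $W_j$ are independent Brownian motions and no sign is imposed on $Q$, $R$, or $H$. Write $C'PD$ for $\sum_jC_j'PD_j$, and similarly for the other products. The associated Riccati equation is $\dot P+\mathcal R(P)=0$, $P(T)=H$, where

$$
\mathcal R(P)=PA+A'P+C'PC+Q-(PB+C'PD)(R+D'PD)^{-1}(B'P+D'PC).\tag{1.2}
$$

Chen, Li, and Zhou [6] used this equation to solve problems with indefinite $R$. Ait Rami, Moore, and Zhou [2] then asked which Riccati-type equation is the right one for such problems, and proposed a version with a pseudoinverse. Sun, Li, and Yong [22] identified its regular solvability with closed-loop solvability and corrected the open-loop assertion of [2]. For degenerate problems, a compensating measure has recently been added [24].

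These works start from a model and derive an equation. They leave open what the class of Riccati-type equations is, and whether another model could lead to something essentially different from (1.2).

Any equation that computes optimal values has a comparison property, since a larger terminal weight gives a larger value. It also makes sense for several copies of the system. If $k$ copies are driven by the same noise and coupled only through a terminal weight of size $kn$, the equation keeps its form, with each coefficient $G$ replaced by $I_k\otimes G$. We show that these two properties force the form (1.2), even for equations that look quite different.

*Example* 1.1. For symmetric matrices $P>-I$ of any size, consider $\dot P=(I+P)\log(I+P)$. Its solution is $I+P(t)=(I+H)^{\exp(t-T)}$, which is monotone in $H$ by the Löwner–Heinz inequality. Taylor's formula gives

$$
-(I+P)\log(I+P)=-P-\int_0^1(1-\lambda)P(I+\lambda P)^{-1}P\,d\lambda .
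$$

This is (1.2) for copies of a scalar system whose controls and noise are indexed by a basis of $L^2(0,1)$. The data are $A=-\frac12$, $C=0$, $Q=0$, $R=I$, $Bu=\int_0^1\sqrt{1-\lambda}\,u(\lambda)d\lambda$, and $(Du)(\lambda)=\sqrt\lambda\,u(\lambda)$.

Our results concern autonomous equations that are *replicable*, meaning that they are defined consistently for every number of copies (Definition 2.1). They are posed on the matrices with spectrum in an open interval containing zero.

- A continuous replicable equation has the comparison property if and only if it has the form (1.2), with at most countably many noises and controls (Theorem 4.3). In particular, it is real analytic.
- Such an equation admits data with $R+D'PD>0$ exactly when it is concave. It admits finite-dimensional data when it is rational (Theorem 4.4).
- No equation needs to be assumed. Replicable value maps that are monotone, time consistent, and continuous up to horizon zero are generated by (1.2) (Theorem 5.2).
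- Among replicable backward stochastic equations with $C^3$ generators and one driving Brownian motion, comparison singles out Bismut's equation [5] (Theorem 6.1).

Direct comparison theorems for (1.2) are well known; see [7, 8]. The closest converse is due to Stokes [21]. He showed that, for $n\ge2$, preservation of order in *both* time directions characterizes the deterministic Riccati equation. Multiplicative noise in general destroys one of the two directions. For the remaining one, copies cannot be dispensed with (Example 7.2). For backward equations, Hu and Peng [13] gave a criterion for comparison in the form of an inequality on the generator. Theorem 6.1 determines the replicable generators explicitly.

Several parts of the picture are known outside control theory. The linear case is the real form of the theorem of Gorini, Kossakowski, Sudarshan, and Lindblad [9, 17]. The case $n=1$ amounts to the theory of conditionally positive Löwner matrices [12, 4]. Replicable maps are the real symmetric version of noncommutative functions [15]. Those that are themselves monotone or convex have realization formulas [11, 18], but the vector field of a monotone flow need be neither. Generators of operator-valued Loewner semigroups and chains, analytic and normalized at infinity, are described in [3, 14]. We assume neither analyticity nor a normalization. To our knowledge, the general characterization and its backward stochastic version are new.

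The proofs borrow three ideas. These are the reduction of regularity to positive directions [18], the construction of an operator from a kernel identity as in [1], and Korányi's spectral approach to Löwner's theorem [16].

Section 2 sets up the problem. Sections 3 and 4 prove sufficiency and necessity of the Riccati form. Section 5 treats value maps, and section 6 treats random terminal weights. Examples and closing remarks follow in sections 7 and 8.

## 2. Problem formulation and preliminaries.

### 2.1. Notation.

A prime denotes a transpose or adjoint, except on a scalar function $g$, where it denotes a derivative. The symmetric $m\times m$ matrices form the space $\mathcal S^m$. For an operator, $G>0$ means $G\ge\delta I$ for some $\delta>0$. The derivative of $F$ at $P$ in the direction $Y$ is $\partial F(P)[Y]$.

Fix $n\ge1$ and $r_1,r_2\in(0,\infty]$, with the convention $1/\infty=0$. The domain at *level* $k$ is the open convex set

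$$
\mathcal O_k=\{P\in\mathcal S^{kn}:\ \text{all eigenvalues of }P\text{ lie in }(-r_1,r_2)\}.
$$

A vector $x\in\mathbf R^{kn}$ has components $x^1,\dots,x^k\in\mathbf R^n$, one for each copy. For $L\in\mathbf R^{k\times l}$ put $\hat L=L\otimes I_n$.

For $d\in\{0,1,\dots,\infty\}$, let $\mathcal Z$ be the Hilbert space of square summable families $(z_j)_{j=1}^d$ in $\mathbf R^n$. An element $z\in\mathcal Z^k$ has components $z^i\in\mathcal Z$ by copy and $z_j\in\mathbf R^{kn}$ by noise. A matrix $P\in\mathcal S^{kn}$ acts on it by $(Pz)_j=Pz_j$.

### 2.2. Problem formulation.

**DEFINITION 2.1.** *A* replicable field *is a family of continuous maps $F:\mathcal O_k\to\mathcal S^{kn}$, $k\ge1$, such that*

$$
F(P_1\oplus P_2)=F(P_1)\oplus F(P_2),\qquad F(\hat U'P\hat U)=\hat U'F(P)\hat U\tag{2.1}
$$

*for $P_1,P_2$ at any levels, $P\in\mathcal O_k$, and every orthogonal $U\in\mathbf R^{k\times k}$.*

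Thus uncoupled copies remain uncoupled, and orthogonal combinations of copies are again copies.

We call $F$ *concave* if it is concave for the matrix order at every level. We call it *rational* if all levels are given by one formula built from $P$ and constants $I_k\otimes G$ by sums, products, and inverses. Here $G$ may be rectangular, and the inverses must exist throughout every $\mathcal O_k$. Any such formula satisfies (2.1).

**DEFINITION 2.2.** *A replicable field has the* comparison property *if, at every level, any two solutions $P_1,P_2:[s,T]\to\mathcal O_k$ of*

$$
\dot P+F(P)=0\tag{2.2}
$$

*with $P_1(T)\ge P_2(T)$ satisfy $P_1\ge P_2$ on $[s,T]$. It is* quasimonotone *if, at every level,*

$$
P_1\ge P_2,\quad (P_1-P_2)x=0\quad\Longrightarrow\quad x'[F(P_1)-F(P_2)]x\ge0.\tag{2.3}
$$

Comparison implies quasimonotonicity. Indeed, Peano's theorem gives solutions with terminal values $P_1,P_2$. The function $x'[P_1(t)-P_2(t)]x$ is nonnegative and vanishes at $T$, so its left derivative there is nonpositive.

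An equation posed near $I_k\otimes P_0$ is brought to this setting by translation. Translating (1.2) back changes $Q$ and $R$ and adds a state-control cross term to the cost.

### 2.3. Fields of Riccati type.

*Data* consist of a number $d\le\infty$, a real separable Hilbert space $\mathcal U$, matrices $A$ and $Q=Q'$, and bounded operators

$$
B:\mathcal U\to\mathbf R^n,\qquad C:\mathbf R^n\to\mathcal Z,\qquad D:\mathcal U\to\mathcal Z,\qquad R=R':\mathcal U\to\mathcal U .
$$

At level $k$ they act on each copy separately.

**DEFINITION 2.3.** *A field $F$ is of* Riccati type *if there are data such that $R+D'PD$ is boundedly invertible and $F(P)=\mathcal R(P)$ for all $k$ and all $P\in\mathcal O_k$. It is of* control type *if the data can be chosen with $R+D'PD>0$ for all these $P$.*

We say that data have *saddle structure* on a compact subinterval of $(-r_1,r_2)$ if the following holds for some splitting $\mathcal U=\mathcal U_+\oplus\mathcal U_-$ and some $\delta>0$. Whenever $P$, at any level, has its spectrum in that subinterval, the two diagonal blocks of $R+D'PD$ are $\ge\delta I$ and $\le-\delta I$, respectively. Pairing $(R+D'PD)u$ with $(u_+,-u_-)$ then shows that the inverse exists and has norm at most $1/\delta$.

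On an open domain the pseudoinverse of [2] gives no further fields. Suppose finite-dimensional data satisfy the positivity and range constraints of [2] throughout $\mathcal O_1$, and let $(R+D'PD)u=0$. Positivity at $P-\delta I$ gives $Du=0$, and hence $Ru=0$. The range constraint then gives $Bu=0$. Such controls can simply be deleted.

### 2.4. A lemma on Hamiltonian systems.

**LEMMA 2.4.** *Let*

$$
\mathcal H=\begin{pmatrix}Q&A'&C'\\ A&-N&-M'\\ C&-M&-K\end{pmatrix}
$$

*be a bounded self-adjoint operator on $\mathcal K=\mathbf R^n\oplus\mathbf R^n\oplus\mathcal Z$ with $-I/r_2\le K\le I/r_1$. Put $\Sigma=\begin{pmatrix}N&M'\\ M&K\end{pmatrix}$. For $P\in\mathcal O_k$ and $x\in\mathbf R^{kn}$, the system*

$$
(f^i,b^i,z^i)=\mathcal H(x^i,p^i,q^i)\quad(1\le i\le k),\qquad p=Px,\quad q=Pz\tag{2.4}
$$

*has exactly one solution, and $F(P)x=f+Pb$ defines a field of Riccati type. Moreover:*

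(i) *The data can be chosen with $\dim\mathcal U=2n(d+1)$ and with saddle structure on any prescribed compact subinterval.*

(ii) *If $\Sigma\ge0$, then $F$ is of control type with $\dim\mathcal U=n(d+1)$.*

*Proof.* Suppose first that

$$
\Sigma=\begin{pmatrix}B\\ D\end{pmatrix}R^{-1}\begin{pmatrix}B\\ D\end{pmatrix}'.\tag{2.5}
$$

Since $K=DR^{-1}D'$, the operator $R+D'PD$ is invertible if and only if $I+KP$ is. In that case (2.4) is uniquely solvable, because it reduces to $(I+KP)z=(C-MP)x$. Set

$$
\Theta(P)=-(R+D'PD)^{-1}(B'P+D'PC),\qquad u=\Theta(P)x.
$$

Then $Ru=-B'Px-D'P(Cx+Du)$. Hence the solution has $b=Ax+Bu$ and $z=Cx+Du$, and

$$
f+Pb=Qx+A'Px+C'Pz+Pb=\mathcal R(P)x.
$$

It remains to find factorizations (2.5). Write $K=K_+-K_-$ with $0\le K_+\le I/r_1$ and $0\le K_-\le I/r_2$. For $\delta>0$ put

$$
\Sigma_-=\lambda I\oplus(K_-+\delta I),\qquad \Sigma_+=\Sigma+\Sigma_- .
$$

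Both are nonnegative for large $\lambda$. Let $\binom{B_\pm}{D_\pm}=\Sigma_\pm^{1/2}$, $B=(B_+,B_-)$, $D=(D_+,D_-)$, and $R=I\oplus(-I)$. Then (2.5) holds, with $\|D_+\|^2\le1/r_1+\delta$ and $\|D_-\|^2\le1/r_2+\delta$. For small $\delta$ this gives saddle structure on the prescribed subinterval.

Every $P\in\mathcal O_k$ has its spectrum in some compact subinterval. So $I+KP$ is always invertible, and every factorization (2.5) is valid on all of $\mathcal O_k$. This proves the main assertion and (i).

For (ii), take $\binom BD=\Sigma^{1/2}$ and $R=I$. Then $\|D\|^2\le1/r_1$, so $I+D'PD>0$. ∎

## 3. Sufficiency of the Riccati form.

This direction is essentially known. We prove it in the generality needed later.

**THEOREM 3.1.** *A field of Riccati type is replicable, is real analytic, and has the comparison property. A field of control type is also concave.*

*Proof.* Replicability and analyticity follow from (1.2). With $a=A+B\Theta$ and $c=C+D\Theta$, the expression $Q+\Theta'R\Theta+a'P+Pa+c'Pc$ is stationary in $\Theta$ at $\Theta(P)$, where it equals $\mathcal R(P)$. Therefore

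$$
\partial\mathcal R(P)[Y]=a(P)'Y+Ya(P)+c(P)'Yc(P).\tag{3.1}
$$

Integrate (3.1) along the segment between two solutions. Their difference $\Delta$ satisfies

$$
\dot\Delta+\bar a'\Delta+\Delta\bar a+\Pi_t(\Delta)=0,
$$

where the coefficients are bounded and the linear map $\Pi_t$ preserves nonnegativity. If $X$ is the transition matrix of $\bar a$, then

$$
\Delta(t)=X(T,t)'\Delta(T)X(T,t)+\int_t^TX(\sigma,t)'\Pi_\sigma(\Delta(\sigma))X(\sigma,t)\,d\sigma .
$$

Let $\Delta(T)\ge0$. Starting from any bound $\Delta\ge-mI$, iteration gives $\Delta(t)\ge-m\gamma^j(T-t)^jI/j!$ for all $j$, with a fixed $\gamma$. Thus $\Delta\ge0$.

For control type, $x'\mathcal R(P)x$ is the minimum over $u$ of

$$
x'Qx+u'Ru+2x'P(Ax+Bu)+(Cx+Du)'P(Cx+Du),
$$

which is affine in $P$. ∎

If $P(\cdot)$ solves the Riccati equation, Itô's formula gives the usual identity

$$
J=y'P(s)y+E\int_s^T(u-\Theta x)'(R+D'PD)(u-\Theta x)\,dt .
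$$

For control type, $y'P(s)y$ is thus the minimum of (1.1). If the data have saddle structure along $P(\cdot)$, then $\Theta$ is a closed-loop saddle point in the sense of [23], with $u_+$ minimizing and $u_-$ maximizing.

## 4. Necessity of the Riccati form.

We first show that a quasimonotone field is differentiable. We then recover the closed-loop drift and diffusion from its derivative, and finally the operator $\mathcal H$ of Lemma 2.4.

### 4.1. Automatic regularity.

**LEMMA 4.1.** *Let $F$ be replicable and quasimonotone. Then $F$ is $C^1$, and $g(s)=x'F(P+sY)x$ is $C^3$ whenever $Y\ge0$.*

*Furthermore, let $\mathcal C\subset\mathcal O_k$ be compact and convex, let $\mathcal C_1\subset\mathcal O_k$ be a compact neighborhood of $\mathcal C$, and put $m=\max_{\mathcal C_1}\|F\|$. There is a constant $\gamma$, depending only on $\mathcal C$ and $\mathcal C_1$, such that:*

(i) *$F$ and $\partial F$ are Lipschitz on $\mathcal C$ with constant $\gamma m$;*

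(ii) *$0\le g'''(0)\le\gamma m$ for $P\in\mathcal C$, $0\le Y\le3I$, and $|x|\le1$.*

*Proof.* Fix $P$, $x$, and $Y\ge0$. Let $S\in\mathcal S^l$ have its spectrum in the domain of $g$. Diagonalizing $S$ and using (2.1), we get

$$
(\xi\otimes x)'F(I_l\otimes P+S\otimes Y)(\xi\otimes x)=\xi'g(S)\xi,\qquad \xi\in\mathbf R^l .
$$

Let $\mathbf 1=(1,\dots,1)'$. By (2.3),

$$
\xi'[g(S+t\mathbf 1\mathbf 1')-g(S)]\xi\ge0\qquad\text{if }\mathbf 1'\xi=0\text{ and }t>0\text{ is small}.
$$

This property passes to translates of $g$, and hence to its mollifications.

Suppose for the moment that $g$ is smooth. Differentiating at $t=0$ with $S=\operatorname{diag}(s_i)$ gives

$$
\sum_{i,j}\xi_i\xi_j\,g[s_i,s_j]\ge0\quad\text{if }\sum_i\xi_i=0,\qquad
g[s,t]=\int_0^1g'(\vartheta s+(1-\vartheta)t)\,d\vartheta .
$$

Take for $\xi$ the coefficients of a $j$th difference quotient, $j=1,2$, and let the nodes merge at $s$. The sum tends to

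$$
g^{(2j+1)}(s)\int_0^1\vartheta^j(1-\vartheta)^j\,d\vartheta .
$$

So $g'''\ge0$ and $g^{(5)}\ge0$.

For the original $g$, these inequalities hold in the sense of distributions. Thus $g'''$ is a nonnegative convex function, and $g\in C^3$. If $\rho$ is a smooth even probability density with small support, convexity gives

$$
0\le g'''(s)\le\int g'''(s+\sigma)\rho(\sigma)\,d\sigma=-\int g(s+\sigma)\rho'''(\sigma)\,d\sigma .
$$

This bounds $g'''$ by $\gamma m$ on a fixed interval about $0$, uniformly for $P$ near $\mathcal C$, $0\le Y\le3I$, and $|x|\le1$. In particular, (ii) holds. Taylor's formula then bounds $g'(0)$ and $g''(0)$ in the same way.

These directional bounds pass to mollifications of $F$ on $\mathcal S^{kn}$. The set $\{0\le Y\le3I\}$ has nonempty interior, so a bound on that set controls the norm of a linear or quadratic map. The mollifications therefore have first and second derivatives bounded by $\gamma m$ near $\mathcal C$, after enlarging $\gamma$. Passing to the limit shows that $F$ is $C^1$ and proves (i). ∎

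### 4.2. Recovering the drift and the diffusion.

**LEMMA 4.2.** *Let $F$ be replicable and quasimonotone. There are $d\le\infty$ and, for every $k$ and $P\in\mathcal O_k$, linear maps $a(P):\mathbf R^{kn}\to\mathbf R^{kn}$ and $c(P):\mathbf R^{kn}\to\mathcal Z^k$ with the following properties.*

(i) *For symmetric $Y$,*

$$
\partial F(P)[Y]=a(P)'Y+Ya(P)+c(P)'Yc(P).\tag{4.1}
$$

*For $\tilde P\in\mathcal O_l$, $L\in\mathbf R^{k\times l}$, and $Y=P\hat L-\hat L\tilde P$,*

$$
F(P)\hat L-\hat LF(\tilde P)=a(P)'Y+Ya(\tilde P)+c(P)'Yc(\tilde P).\tag{4.2}
$$

(ii) *The maps $a$ and $c$ respect direct sums and are locally Lipschitz.*

(iii) *As $k$, $P\in\mathcal O_k$, $x\in\mathbf R^{kn}$, and $G\in\mathbf R^{kn\times n}$ vary, the vectors*

$$
\theta(P,x,G)=\big(G'x,\ (G'c_j(P)x)_j\big)
$$

*form a subspace $\mathbf R^n\oplus\mathcal Z_0$, where $\mathcal Z_0$ is dense in $\mathcal Z$.*

*Proof. Step 1: the derivative at a direct sum.* For a rectangular $Y$, let $\Gamma(P,\tilde P)[Y]$ be the upper right block of

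$$
\partial F(P\oplus\tilde P)\left[\begin{pmatrix}0&Y\\ Y'&0\end{pmatrix}\right].
$$

We claim that for every symmetric block matrix $Y=(Y_{ij})$,

$$
\big(\partial F(P_1\oplus\dots\oplus P_m)[Y]\big)_{ij}=\Gamma(P_i,P_j)[Y_{ij}].\tag{4.3}
$$

By linearity, permutation of copies, and (2.1), it suffices to check two facts.

First, at $P\oplus\tilde P$ an off-diagonal direction gives an off-diagonal derivative. This follows by conjugating with $I\oplus(-I)$.

Second, $\Gamma(P,P)[Y]=\partial F(P)[Y]$ for symmetric $Y$. Indeed, an orthogonal mixing of copies takes $\begin{pmatrix}P&tY\\ tY&P\end{pmatrix}$ to $(P+tY)\oplus(P-tY)$. So the upper right block of $F$ at the former matrix is $\frac12[F(P+tY)-F(P-tY)]$. This proves (4.3).

Next, differentiate the second identity in (2.1) at $P\oplus\tilde P$ along $U=\exp\left(t\begin{pmatrix}0&L\\ -L'&0\end{pmatrix}\right)$. The result is

$$
F(P)\hat L-\hat LF(\tilde P)=\Gamma(P,\tilde P)[P\hat L-\hat L\tilde P].\tag{4.4}
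$$

*Step 2: a conditionally positive form.* Let $\mathcal V$ be the space of formal real linear combinations of triples $\omega=(P,x,v)$, where $P\in\mathcal O_k$, $x,v\in\mathbf R^{kn}$, and $k$ is arbitrary. Define a linear form and a symmetric bilinear form on $\mathcal V$ by

$$
\varepsilon(\omega)=v'x,\qquad \kappa(\omega,\tilde\omega)=x'\,\Gamma(P,\tilde P)[v\tilde v']\,\tilde x .
$$

Suppose $\phi=\sum\lambda_i\omega_i$ has $\varepsilon(\phi)=0$. Put $P=\bigoplus P_i$, $x=(x_i)$, and $v=(\lambda_iv_i)$, so that $v'x=0$. Applying (2.3) to $P+tvv'$ and $P$, and using (4.3), we obtain

$$
\kappa(\phi,\phi)=x'\partial F(P)[vv']x\ge0.\tag{4.5}
$$

Divide $\ker\varepsilon$ by the null vectors of $\kappa$ and complete it. The resulting Hilbert space is separable because $\partial F$ is continuous. Let $d$ be its dimension, and fix an orthonormal basis.

Choose a triple $\omega_0$ with $\varepsilon(\omega_0)=1$. Let $\eta_j(\omega)$ be the coordinates of the class of $\omega-\varepsilon(\omega)\omega_0$, and put

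$$
\alpha(\omega)=\kappa(\omega_0,\omega)-\tfrac12\varepsilon(\omega)\kappa(\omega_0,\omega_0).
$$

Expanding the inner product of two classes gives

$$
\kappa(\omega,\tilde\omega)=\alpha(\omega)\varepsilon(\tilde\omega)+\varepsilon(\omega)\alpha(\tilde\omega)+\sum_j\eta_j(\omega)\eta_j(\tilde\omega).\tag{4.6}
$$

Any linear relation among triples that is respected by $\varepsilon$ and $\kappa$ is also respected by $\alpha$ and the $\eta_j$. These functions are therefore bilinear in $(x,v)$ and, by (4.3), additive under direct sums of triples. So we can write

$$
\alpha(\omega)=v'a(P)x,\qquad \eta_j(\omega)=v'c_j(P)x,
$$

where $a$ and $c=(c_j)$ respect direct sums. Letting $v$ run through a basis shows that $\sum_j|c_j(P)x|^2<\infty$. Since rank one matrices span, (4.6) reads

$$
\Gamma(P,\tilde P)[Y]=a(P)'Y+Ya(\tilde P)+c(P)'Yc(\tilde P).
$$

Together with Step 1, this proves (i).

*Step 3: Lipschitz continuity.* For $a$, this follows from the definition of $\alpha$ and Lemma 4.1(i). For $c$, first let $\tilde P=P+sY$ with $I\le Y\le3I$. Put $w=[c(\tilde P)-c(P)]x$ and $g(t)=x'F(P+tY)x$. Use (4.1) at both points and (4.2) with $L=I$. The terms containing $a$ cancel, leaving

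$$
|w|^2\le w'Yw=g'(0)+g'(s)-2\,\frac{g(s)-g(0)}s\le\frac{s^2}6\max_{[0,s]}g'''.
$$

By Lemma 4.1(ii), $|w|=O(s)$ locally uniformly. For arbitrary nearby $P,\tilde P$, put $s=\|P-\tilde P\|$. The matrix $P+2sI$ is reached from each of them by an increment of the kind just treated. This completes (ii).

*Step 4: density.* The vectors $\theta$ are closed under scaling and, by direct sums, under addition. For $G=ve'$ with $e\in\mathbf R^n$, we have $\theta=(\varepsilon(\omega)e,(\eta_j(\omega)e)_j)$. For $\omega=\omega_0$ this is $(e,0)$, so the subspace has the form $\mathbf R^n\oplus\mathcal Z_0$. The vectors $(\eta_j(\omega))_j$ have dense span by construction. Hence $\mathcal Z_0$ is dense. ∎

### 4.3. The converse comparison theorem.

**THEOREM 4.3.** *For a replicable field $F$ the following are equivalent:*

(i) *$F$ has the comparison property;*

(ii) *$F$ is quasimonotone;*

(iii) *$F$ is of Riccati type.*

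*When they hold, the data can be chosen with saddle structure on any prescribed compact subinterval of $(-r_1,r_2)$.*

*Proof.* We already know that (iii) implies (i) and that (i) implies (ii). Assume (ii), and take $a,c$ from Lemma 4.2. To $P\in\mathcal O_k$ and $x\in\mathbf R^{kn}$ associate

$$
p=Px,\quad b=a(P)x,\quad z=c(P)x,\quad q=Pz,\quad f=F(P)x-Pb.\tag{4.7}
$$

It suffices to find one operator $\mathcal H$ as in Lemma 2.4 for which all these vectors satisfy (2.4).

*Step 1: a symmetric relation.* Let $(\tilde P,\tilde x)$ be a second pair. Multiply (4.2) by $x'$ on the left and $\tilde x$ on the right. After rearrangement,

$$
f'\hat L\tilde x+b'\hat L\tilde p+z'\hat L\tilde q=x'\hat L\tilde f+p'\hat L\tilde b+q'\hat L\tilde z.\tag{4.8}
$$

Let $\mathcal G\subset\mathcal K\oplus\mathcal K$ be the closed linear span of the pairs

$$
\big((x^i,p^i,q^i),\ (f^i,b^i,z^i)\big),
$$

taken over all levels, all $(P,x)$, and all copies $i$. Choosing for $L$ the matrices with a single nonzero entry, we get

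$$
\langle\zeta,\tilde\xi\rangle=\langle\xi,\tilde\zeta\rangle\qquad\text{for all }(\xi,\zeta),(\tilde\xi,\tilde\zeta)\in\mathcal G.\tag{4.9}
$$

*Step 2: weak coupling to one more copy.* Fix $(P,x,G)$ as in Lemma 4.2(iii), and let $\sigma\in(-r_1,r_2)$. For small $t$, apply (4.7) to the matrix and vector

$$
P_t=\begin{pmatrix}P&tG\\ tG'&\sigma I_n\end{pmatrix}\in\mathcal O_{k+1},\qquad \bar x=\begin{pmatrix}x\\ 0\end{pmatrix}.\tag{4.10}
$$

The components $f^{k+1},b^{k+1},z^{k+1}$ vanish at $t=0$, since $F,a,c$ respect direct sums. They are therefore $O(t)$, by local Lipschitz continuity. If $z_j^{\le k}$ denotes the first $k$ copies of $z_j$, then

$$
(p^{k+1},\,q^{k+1}-\sigma z^{k+1})=t\,\theta_t,\qquad
\theta_t=\big(G'x,(G'z_j^{\le k})_j\big)\to\theta(P,x,G).\tag{4.11}
$$

Divide the pair belonging to copy $k+1$ by $t$, and take a weak limit along a sequence $t\to0$. The subspace $\mathcal G$ is weakly closed. By Lemma 4.2(iii), we conclude that for every $\sigma\in(-r_1,r_2)$, $p\in\mathbf R^n$, and $w\in\mathcal Z_0$, there is $(f,b,z)\in\mathcal K$ with

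$$
\big((0,p,w+\sigma z),\ (f,b,z)\big)\in\mathcal G.\tag{4.12}
$$

Take $\sigma=0$ in (4.12), and also take $k=1$, $P=0$ in (4.7). Together these show that the domain of $\mathcal G$ contains $\mathbf R^n\oplus\mathbf R^n\oplus\mathcal Z_0$, which is dense. By (4.9), $(0,\zeta)\in\mathcal G$ then forces $\zeta=0$. So $\mathcal G$ is the graph of a closed symmetric operator $\mathcal H$.

*Step 3: boundedness.* Let $-Kq$ be the third component of $\mathcal H(0,0,q)$. Then $K$ is densely defined and symmetric on $\mathcal Z$. Taking $p=0$ in (4.12) gives $(I+\sigma K)(w+\sigma z)=w$. Hence

$$
\mathcal Z_0\subset\operatorname{range}(I+\sigma K)\qquad\text{for every }\sigma\in(-r_1,r_2).\tag{4.13}
$$

By von Neumann's theorem, a densely defined symmetric operator that commutes with a conjugation has a self-adjoint extension [19, Theorem X.3]. Let $K_1$ be such an extension of the complexification of $K$. Denote by $\mu_w$ its spectral measure at a vector $w$.

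Let $w\in\mathcal Z_0$ and $\lambda_0\notin[-1/r_2,1/r_1]$. Then $\sigma=-1/\lambda_0$ lies in $(-r_1,r_2)$. By (4.13), $w=(I+\sigma K_1)q$ for some $q$, and so

$$
\mu_w([\lambda_0-h,\lambda_0+h])=\int_{[\lambda_0-h,\lambda_0+h]}(1+\sigma\lambda)^2\,d\mu_q(\lambda)\le\sigma^2h^2|q|^2 .
$$

Thus the distribution function of $\mu_w$ has derivative zero at *every* point outside $[-1/r_2,1/r_1]$. It is constant on both complementary half-lines, so $\mu_w$ has no mass there. As $\mathcal Z_0$ is dense, $-I/r_2\le K_1\le I/r_1$.

Therefore $K$ is bounded. The first two block columns of $\mathcal H$ are bounded because they are defined on a finite-dimensional space. The first two block rows are then bounded by symmetry. Being closed and densely defined, $\mathcal H$ is a bounded self-adjoint operator on $\mathcal K$.

By construction, the vectors (4.7) satisfy (2.4), and $F(P)x=f+Pb$. Lemma 2.4 gives (iii) and the saddle structure. ∎

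### 4.4. Properties of the recovered problem.

**THEOREM 4.4.** *Let $F$ be a replicable field with the comparison property, and let $d$ be the number constructed in Lemma 4.2.*

(i) *$F$ is of control type if and only if it is concave.*

(ii) *$d$ is the least number of Brownian motions in any representation of $F$ by (1.2).*

(iii) *If $F$ is rational and $P$ occurs $\nu$ times in its formula, then $d\le\nu$. At most $2n(\nu+1)$ scalar controls are needed. If $F$ is also concave, there are data of control type with at most $n(\nu+1)$ controls.*

(iv) *If $-F$ also has the comparison property, then $d=0$ and $F(P)=Q+A'P+PA-PNP$.*

*Proof.* (i) One direction is in Theorem 3.1. Suppose $F$ is concave, and use (4.10) with $\sigma=0$. By (2.4) and (4.11), $(b^{k+1},z^{k+1})=-t\Sigma\theta_t$. Formula (4.1) gives

$$
\frac d{dt}\,\bar x'F(P_t)\bar x=2\big\langle\theta_t,(b^{k+1},z^{k+1})\big\rangle=-2t\langle\theta_t,\Sigma\theta_t\rangle.\tag{4.14}
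$$

Concavity forces $\langle\theta,\Sigma\theta\rangle\ge0$ for $\theta=\theta(P,x,G)$. These vectors are dense, so $\Sigma\ge0$ and Lemma 2.4(ii) applies.

(ii) The number $d$ is the rank of $\kappa$ on $\ker\varepsilon$. Given any representation, apply (3.1) at direct sums. This writes $\kappa$ on $\ker\varepsilon$ as a sum of squares of linear forms, one for each Brownian motion. So at least $d$ are needed.

(iii) Define $\Gamma_\Psi$ for each subformula $\Psi$ as $\Gamma$ was defined for $F$. It is $0$ for a constant and $Y$ for the formula $P$, and it is additive in $\Psi$. Moreover,

$$
\Gamma_{\Psi_1\Psi_2}=\Gamma_{\Psi_1}\Psi_2(\tilde P)+\Psi_1(P)\Gamma_{\Psi_2},\qquad
\Gamma_{\Psi^{-1}}=-\Psi(P)^{-1}\Gamma_\Psi\,\Psi(\tilde P)^{-1}.
$$

By induction, $\Gamma(P,\tilde P)[Y]=\sum_{i=1}^\nu L_i(P)\,Y\tilde L_i(\tilde P)$ for some matrix functions $L_i,\tilde L_i$. Hence

$$
\kappa(\omega,\tilde\omega)=\sum_{i=1}^\nu\big(x'L_i(P)v\big)\big(\tilde v'\tilde L_i(\tilde P)\tilde x\big)
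$$

has rank at most $\nu$. The bounds on the number of controls come from Lemma 2.4.

(iv) Inequality (4.5) now holds with both signs, so $d=0$. The formula follows from (2.4). ∎

Part (iv) recovers the conclusion of Stokes in the replicable setting. Thus, for a replicable equation with the comparison property, the failure of comparison in the other time direction is accounted for exactly by multiplicative noise.

## 5. Value maps.

We now drop the assumption that there is a differential equation. Think of $\Phi_t(H)$ as the value matrix of an unspecified problem with horizon $t$ and terminal weight $H$. We need a compactness result first.

**LEMMA 5.1.** *Let $(F_i)$ be a sequence of replicable quasimonotone fields that is uniformly bounded on each compact subset of each $\mathcal O_k$. Then a subsequence converges, locally uniformly at every level, to a field of Riccati type.*

*Proof.* By Lemma 4.1 the sequence is locally equi-Lipschitz. The Arzelà–Ascoli theorem and a diagonal argument give a limit. It satisfies (2.1) and (2.3), so Theorem 4.3 applies. ∎

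If $\Psi$ is a replicable map that is monotone at every level, then $(\Psi-\mathrm{id})/h$ is quasimonotone for $h>0$. So locally bounded continuous-time limits of monotone replicable recursions are always of Riccati type.

**THEOREM 5.2.** *Let $\Phi_t$, $0\le t\le t_0$, be replicable fields, where $t_0>0$. Suppose that at every level:*

(a) *$(t,H)\mapsto\Phi_t(H)$ is continuous, and $\Phi_0(H)=H$;*

(b) *$H_1\ge H_2$ implies $\Phi_t(H_1)\ge\Phi_t(H_2)$;*

(c) *$\Phi_{s+t}(H)=\Phi_s(\Phi_t(H))$ whenever $s+t\le t_0$ and $\Phi_t(H)\in\mathcal O_k$.*

*Then there is a unique field $F$ of Riccati type such that, for every $H$, the function $P(t)=\Phi_{T-t}(H)$ solves (2.2) as long as it remains in $\mathcal O_k$. If $r_2=\infty$, then $F$ is of control type.*

*Proof.* The fields $G_t=\Phi_t-\mathrm{id}$ are quasimonotone by (b). By (a), they tend to zero locally uniformly as $t\to0$. By Lemma 4.1, so do their local Lipschitz constants.

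Fix a compact set $\mathcal C\subset\mathcal O_k$ and a compact convex neighborhood $\mathcal C_1\subset\mathcal O_k$ of it. Choose $t_1>0$ such that, for $t\le t_1$, we have $\Phi_t(\mathcal C)\subset\mathcal C_1$, and $G_t$ is bounded by $1$ and $\frac12$-Lipschitz on $\mathcal C_1$.

Let $H\in\mathcal C$ and $(j+1)t\le t_1$. By (c), $G_{(j+1)t}(H)=G_{jt}(\Phi_t(H))+G_t(H)$. Therefore

$$
\|G_{(j+1)t}(H)-G_{jt}(H)-G_t(H)\|\le\tfrac12\|G_t(H)\|.
$$

Summing over $0\le j<m=\lfloor t_1/t\rfloor$ gives $m\|G_t(H)\|\le2\|G_{mt}(H)\|\le2$. Hence $\|G_t\|\le4t/t_1$ on $\mathcal C$. This is the argument customary for holomorphic semigroups [20], with Lemma 4.1 in place of Cauchy's estimate.

By Lemma 5.1, $G_{t_i}/t_i\to F$ along some sequence $t_i\to0$, with $F$ of Riccati type. While $\Phi_s(H)\in\mathcal O_k$, we have

$$
\Phi_{s+t}(H)-\Phi_s(H)=G_t(\Phi_s(H)).
$$

So the trajectory is locally Lipschitz, and its derivative, wherever it exists, is $F(\Phi_s(H))$. Since $F$ is continuous, the equation holds everywhere along it. The derivative at $s=0$ determines $F$.

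Finally, let $r_2=\infty$. We use a familiar argument for operator monotone functions (cf. [10]). Given $P_1,P_2\in\mathcal O_k$, put $\bar P=\frac12(P_1+P_2)$ and $Y=\frac12(P_1-P_2)$. An orthogonal mixing of copies takes $P_1\oplus P_2$ to

$$
\begin{pmatrix}\bar P&Y\\ Y&\bar P\end{pmatrix}\le(\bar P+\delta I)\oplus\lambda I,
$$

where $\delta>0$ is arbitrary and $\lambda$ is large. Apply $\Phi_t$ and compare upper left blocks. This gives

$$
\tfrac12[\Phi_t(P_1)+\Phi_t(P_2)]\le\Phi_t(\bar P+\delta I).
$$

Letting $\delta\to0$ shows that $\Phi_t$ is concave. Hence so is $F$, and Theorem 4.4(i) applies. ∎

Condition (a) is a real restriction. It excludes singular problems whose value jumps at the terminal time, such as [22, Example 2.2].

## 6. Random terminal weights.

Let $W_0$ be a scalar Brownian motion with its augmented filtration, and consider

$$
dP=-F(P,\Lambda)\,dt+\Lambda\,dW_0.\tag{6.1}
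$$

We call $F:\mathcal O_k\times\mathcal S^{kn}\to\mathcal S^{kn}$ *replicable* if (2.1) holds with the direct sums and conjugations applied to both arguments.

A *solution* on $[0,\tau]$, where $\tau$ is a bounded stopping time, is a progressively measurable pair that satisfies (6.1) and stays in a compact subset of $\mathcal O_k\times\mathcal S^{kn}$. The *comparison property* means that, at every level, any two solutions with $P_1(\tau)\ge P_2(\tau)$ satisfy $P_1\ge P_2$ on $[0,\tau]$.

In this section the noise index runs over $0\le j\le d$, and $\iota:\mathbf R^n\to\mathcal Z$ is the inclusion as component $0$.

**THEOREM 6.1.** *Let $F$ be replicable and $C^3$ at every level. Then (6.1) has the comparison property if and only if there are data, with $R+D'PD$ boundedly invertible on every $\mathcal O_k$, such that*

$$
\begin{aligned}
F(P,\Lambda)={}&PA+A'P+C'PC+\Lambda C_0+C_0'\Lambda+Q\\
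&-(PB+C'PD+\Lambda D_0)(R+D'PD)^{-1}(B'P+D'PC+D_0'\Lambda).
\end{aligned}\tag{6.2}
$$

*In that case one can arrange $R+D'PD>0$ if and only if $F$ is concave in $(P,\Lambda)$.*

This is Bismut's equation for (1.1) when the terminal weight is determined by $W_0$.

*Proof. Step 1: sufficiency.* As in (3.1), the derivative of (6.2) has the form

$$
\partial F[Y,V]=a'Y+Ya+c'Yc+c_0'V+Vc_0.\tag{6.3}
$$

Average it over the segment between two solutions, and denote averages by bars. The difference $(\Delta,V)$ of the solutions satisfies

$$
d\Delta=-[\bar a'\Delta+\Delta\bar a+\bar c_0'\Delta\bar c_0+\bar c_0'V+V\bar c_0+\Pi(\Delta)]\,dt+V\,dW_0 .
$$

Here $\Pi(\Delta)$ is the average of $(c_0-\bar c_0)'\Delta(c_0-\bar c_0)+\sum_{j\ge1}c_j'\Delta c_j$. It preserves nonnegativity, and all coefficients are bounded. Let $dX=\bar aX\,ds+\bar c_0X\,dW_0$ with $X(t)=I$. On $\{t\le\tau\}$, Itô's formula gives

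$$
\Delta(t)=E\Big[X(\tau)'\Delta(\tau)X(\tau)+\int_t^\tau X'\Pi(\Delta)X\,ds\ \Big|\ \mathcal F_t\Big].
$$

The iteration in the proof of Theorem 3.1 now yields $\Delta\ge0$.

*Step 2: an infinitesimal condition.* Assume comparison. We claim that

$$
x'\partial F(P,\Lambda)[vv',\,vw'+wv']x+(w'x)^2\ge0\qquad\text{whenever }v'x=0.\tag{6.4}
$$

We may assume $|x|=1$ and $v\ne0$. Let $G_0,G_1\in\mathbf R^{kn\times(kn-1)}$, where the columns of $G_0$ span $x^\perp$ and $P+G_0G_0'\in\mathcal O_k$. Put

$$
\Xi=F(P+G_0G_0',\ \Lambda+G_0G_1'+G_1G_0')-F(P,\Lambda)+G_1G_1'.
$$

Suppose that $x'\Xi x=-4\delta<0$. For small $h>0$, let $\tau$ be the first time at which $W_0(t)^2+t=h^2$. Then $0<\tau\le h^2$, and $|W_0|\le h$ on $[0,\tau]$. Define

$$
G(t)=G_0+W_0(t)G_1,\qquad Y(t)=G(t)G(t)'+\delta\,(W_0(t)^2+t-h^2)\,xx'.
$$

By Itô's formula,

$$
dY=(G_1G_1'+2\delta xx')\,dt+V\,dW_0,\qquad V=GG_1'+G_1G'+2\delta W_0\,xx'.
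$$

Set $\Lambda_1=\Lambda+V$ and $\Lambda_2=\Lambda$. Solve (6.1) *forward* from $P_1(0)=P+Y(0)$ and $P_2(0)=P$. The integrals $\int\Lambda_i\,dW_0$ are explicit and are $O(h)$ on $[0,\tau]$, uniformly over paths. So for small $h$ both solutions exist on $[0,\tau]$ and stay within $O(h)$ of the two points appearing in $\Xi$. Consequently,

$$
P_1(\tau)-P_2(\tau)=G(\tau)G(\tau)'-\tau\,[\Xi+2\delta xx'+O(h)].
$$

The form $-\Xi-2\delta xx'$ is positive on $\ker G_0'=\mathbf Rx$. Hence $\lambda G_0G_0'-\Xi-2\delta xx'>0$ for some $\lambda$. Since $G(\tau)=G_0+O(h)$ and $1/\tau\ge h^{-2}$, it follows that $P_1(\tau)>P_2(\tau)$ for small $h$. But $x'[P_1(0)-P_2(0)]x=-\delta h^2<0$, which contradicts comparison.

Thus $x'\Xi x\ge0$. By continuity, this remains true if we only require $G_0'x=0$. Take $G_0=\sqrt t\,(v,0,\dots,0)$ and $G_1=\sqrt t\,(w,0,\dots,0)$, divide by $t$, and let $t\to0$. This proves (6.4).

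*Step 3: drift and diffusion.* Step 1 of Lemma 4.2 uses only (2.1) and differentiability. It therefore applies to pairs $(P,\Lambda)$ and defines $\Gamma[Y,V]$. In (4.4) the second argument is $\Lambda\hat L-\hat L\tilde\Lambda$. For $\omega=(P,\Lambda,x,v)$, put $\varepsilon(\omega)=v'x$ and

$$
\kappa(\omega,\tilde\omega)=x'\Gamma[v\tilde v',0]\tilde x,\qquad
\chi(\omega,\tilde\omega)=x'\Gamma[0,v\tilde v']\tilde x .
$$

Let $\phi=\sum\lambda_i\omega_i$ and $\psi=\sum\mu_i\omega_i$. Apply (6.4) at the direct sum, with $x=(x_i)$, $v=(\lambda_iv_i)$, and $w=(\mu_iv_i)$. We obtain

$$
\kappa(\phi,\phi)+2\chi(\phi,\psi)+\varepsilon(\psi)^2\ge0\qquad\text{if }\varepsilon(\phi)=0.\tag{6.5}
$$

Scaling $\psi$ within $\ker\varepsilon$ shows that $\chi$ vanishes on $\ker\varepsilon\times\ker\varepsilon$. As in (4.6), it follows that

$$
\chi(\omega,\tilde\omega)=\eta_0(\omega)\varepsilon(\tilde\omega)+\varepsilon(\omega)\eta_0(\tilde\omega),\qquad
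\eta_0(\omega)=\chi(\omega_0,\omega)-\tfrac12\varepsilon(\omega)\chi(\omega_0,\omega_0).
$$

Choosing $\varepsilon(\psi)=-\eta_0(\phi)$ in (6.5) shows that $\kappa-\eta_0\otimes\eta_0$ is nonnegative on $\ker\varepsilon$. Decompose this form as in (4.6) to obtain $\alpha$ and $\eta_j$, $j\ge1$. Define $a$ and $c_j$, $j\ge0$, as before. Then

$$
\Gamma[Y,V]=a'Y+Y\tilde a+c'Y\tilde c+c_0'V+V\tilde c_0,\tag{6.6}
$$

where tildes denote evaluation at $(\tilde P,\tilde\Lambda)$.

The maps $a,c$ respect direct sums, and they are locally Lipschitz. Indeed, $a$ and $c_0$ are $C^2$. For $\omega,\tilde\omega$ with the same $x$ and $v$, the sum $\sum_{j\ge1}|\eta_j(\omega)-\eta_j(\tilde\omega)|^2$ is a mixed second difference of the $C^2$ kernel $\kappa-\eta_0\otimes\eta_0$. It is therefore $O(\|P-\tilde P\|^2+\|\Lambda-\tilde\Lambda\|^2)$.

*Step 4: the Hamiltonian.* Replace the last two definitions in (4.7) by

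$$
q=Pz+\iota\Lambda x,\qquad f=F(P,\Lambda)x-Pb-\Lambda z_0 .
$$

Then (4.4) and (6.6) give exactly (4.8). Supplement (4.10) with

$$
\Lambda_t=\begin{pmatrix}\Lambda&t\tilde G\\ t\tilde G'&0\end{pmatrix},\qquad \tilde G\in\mathbf R^{kn\times n}.
$$

Formula (4.11) holds with $\iota\tilde G'x$ added to the second component of $\theta_t$.

The limits $\theta$ again form a subspace. It contains every $(0,\iota e)$, by taking $G=0$. It then contains every $(e,0)$, by using $\omega_0$. Subtracting these, we see that it contains all $(0,(\eta_j(\omega)e)_{j\ge1})$. So it equals $\mathbf R^n\oplus\mathcal Z_0$ with $\mathcal Z_0$ dense.

Thus (4.12) holds, and the point $(P,\Lambda)=(0,0)$ puts $(x,0,0)$ in the domain of $\mathcal G$. The rest of Steps 2 and 3 of Theorem 4.3 uses only these facts and (4.9). It produces a bounded self-adjoint $\mathcal H$ with $-I/r_2\le K\le I/r_1$.

Factor $\Sigma$ as in Lemma 2.4. With the new $q$, system (2.4) is still uniquely solvable, since $I+KP$ is invertible. Its solution is $b=Ax+Bu$, $z=Cx+Du$, where

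$$
u=-(R+D'PD)^{-1}(B'P+D'PC+D_0'\Lambda)x .
$$

Substituting into $Fx=f+Pb+\Lambda z_0$ gives (6.2).

Finally, (6.6) shows that (4.14) holds along $(P_t,\Lambda_t)$ with the new $\theta_t$. So concavity gives $\Sigma\ge0$, and hence data with $R+D'PD>0$. Conversely, for such data $x'F(P,\Lambda)x$ is a minimum over $u$ of affine functions of $(P,\Lambda)$. ∎

## 7. Examples.

*Example* 7.1 (globally defined equations). Let $r_1=r_2=\infty$. The bounds on $K$ force $K=0$. By (2.4), the replicable fields on the whole space with the comparison property are exactly

$$
F(P)=Q+A'P+PA-PNP+(C-MP)'P(C-MP).
$$

Thus continuity and comparison force a polynomial of degree at most three. If $F$ is also concave, then $\Sigma\ge0$ gives $M=0$ and $N\ge0$. This is the classical equation in which the control does not enter the diffusion.

The cubic term does occur. Take $n=1$ and

$$
dx=(u_++u_-)\,dt+\tfrac12(u_+-u_-)\,dW,\qquad
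J=E\Big\{\int_s^T(u_+^2-u_-^2)\,dt+Hx(T)^2\Big\}.
$$

Here $N=K=0$ and $M=1$, so $F(P)=P^3$. The data have saddle structure on compact subintervals of $(-4,4)$. By Theorem 4.4(i), this field is not of control type.

*Example* 7.2 (the hypotheses). For any $n$ and any increasing Lipschitz function $\varphi$, the equation $\dot P+\varphi(\operatorname{Tr}P)I=0$ preserves order backward in time on $\mathcal S^n$. Indeed, the traces of two solutions stay ordered, and hence so do the right-hand sides. If $\varphi$ is not analytic, the equation is not of the form (1.2). So comparison for a single copy is not enough.

Infinitely many noises cannot be avoided either. If $d<\infty$, then (2.4) makes $F$ a rational function at level one. This fails in Example 1.1.

## 8. Conclusion.

The search in [2] for the right Riccati-type equation leads to the question of which equations are possible at all. For autonomous replicable equations on the open domains considered here, comparison leaves only (1.2) and, for $C^3$ backward equations, (6.2). The term $R+D'PD$, which makes indefinite control weights possible, is forced by order alone. The equation also determines the least number of noises and whether the problem can be a minimization.

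The results do not describe the boundary of the domain, where $R+D'PD$ may become singular and the constructions of [2, 24] are needed. Nor do they cover value maps that jump at horizon zero. Whether those also admit an axiomatic classification is left open.
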